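# A Sharp Partition Law for the Task Space of Time-Multiplexed Photonic Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a time-multiplexed (TDM) photonic reservoir misses a task, the usual remedy is to change its loops. We ask how much all loop topologies can read together. For time-invariant passive networks with $B$ data-modulated modes, any number of loops and rails, and a window of $L$ steps, we answer in three parts.
(i) *Dimension*: the output moments of order at most $d$ of all such circuits span a space of dimension
$$\exp\Big[\pi B\sqrt{2L/3}\,\big(\sqrt{\lceil d/2\rceil}+\sqrt{\lfloor d/2\rfloor}\big)+O(L^{1/3}\ln L)\Big].$$
Almost all of the $2^L$ directions of a binary task are therefore invisible to every topology, although optical paths forbid none of them.
(ii) *Individual tasks*: for a product of past inputs, the best captured variance decays at an exponential rate that tends, as $B$ grows, to the Ziv–Lempel compressibility of the lag pattern. One chip and one shot attain this rate, and pooling all chips at infinitely many shots does not improve it.
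(iii) *Receivers*: for almost every lag pattern, a linear readout of any measurement on a fixed number of Gaussian output modes needs $e^{\Omega(L/\ln L)}$ shots.

## 1 Introduction

Time multiplexing builds a large reservoir from a few components and some delay lines [2,3]. If the data modulate the gates of the network, linear optics produces nonlinear functions of the input history [4]. Zhang, Zhou, Jiang, Chen and Tang [1] showed that the ridge risk of such a circuit depends on the task through a finite, possibly exponentially large, dictionary of statistics. They also derived a risk floor from the lag interactions that optical paths cannot connect, and proposed choosing the topology to suit the task.

This raises a question about the design space as a whole. Delay lines are passive, whereas every modulator needs drive electronics. *If the number of modulators is fixed and everything else is free, which tasks can some chip read?* Path arguments give no restriction. In a loop of delay one, a single path passes the modulated coupler at every step, so the path dictionary spans all functions of a binary window.

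The restriction that we find comes from time invariance. It acts through the chain
$$\text{topology}\ \longrightarrow\ (f_0,f_1,\dots,f_{L-1})\ \longrightarrow\ T(G)\ \longrightarrow\ z\ \longrightarrow\ \hat y. \tag{1}$$
Here $f_n$ is the $B\times B$ matrix of amplitudes for returning to the modulators after $n$ steps, $T$ is the transfer matrix, $z$ the features and $\hat y$ the prediction. A path is an ordered list of returns, but its amplitude does not depend on their order. Our contributions follow from this observation.

1. *Dimension.* The joint span of all circuits is counted by coloured integer partitions, with the exact constant for every $B$ and $d$ (Theorem 3). This gives a risk floor common to all topologies and the number of task statistics needed to evaluate them all (Corollary 4). At first order, the invisible tasks are the polynomial identities of $B\times B$ matrices (Proposition 5).
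2. *Individual tasks.* We determine the optimal exponent for every prescribed lag pattern (Theorem 6).
3. *Receivers.* The obstruction persists for threshold clicks and all other measurements (Theorem 7).

**Related work.** Recent limits on optical reservoirs restrict which input times or harmonics can occur in a feature. Examples are the path rule of [1], the single-delay structure of additively driven linear reservoirs [5], a bound on interaction order [6], and Soh's charge selection rule for pump-phase encoding [7]. Soh also shows that an ensemble of time-dependent masks reaches every harmonic his rule allows. In our setting every lag set can occur, and the obstruction consists of linear relations among the coefficients. Universality results for structural nonlinearity let the number of input copies grow [8]. The capacity bound of [9] concerns one reservoir with a given number of features.

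The closest mathematics concerns homogeneous matrix product states. Navascués and Vértesi [10], who credit Werner, bound their span by counting monomials and identify its complement with matrix identities; see also [11]. We borrow both ideas. For $n$ internal modes and binary input their bound is $n^2\binom{L+2n^2-1}{L}$, which exceeds $2^L$ once a single loop has delay $\sqrt L$. Our bound does not depend on $n$, and we prove a matching lower bound. The expansion in Lemma 1 is the classical one for bilinear systems [12].

The longer proofs are in Appendix A.

## 2 Setting

### 2.1 Circuits with $B$ modulated modes

Let $x_t$ collect the time bins stored in the loops, and let $s_t$ and $o_t$ be the rail inputs and outputs. Their dimensions are finite and otherwise arbitrary. One step acts on mode amplitudes by
$$\binom{x_t}{o_t}=M(G_t)\binom{x_{t-1}}{s_t},\qquad t=1,\dots,L. \tag{2}$$
The matrix $M(g)$ is a product, in any order, of fixed contractions and of $B$ modulators
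$$I-e_je_j^\dagger+\phi_j(g)\,e_je_j^\dagger,\qquad \|e_j\|=1,\quad j=1,\dots,B. \tag{3}$$
Contractions represent passive optics with loss into vacuum modes. A phase modulator counts once towards $B$. A modulated coupler counts twice, because a rotation by $\kappa g$ has eigenvalues $e^{\pm i\kappa g}$ and fixed eigenvectors. Every gate-encoded circuit of the multi-rail template in [1] has this form.

We use two drive models.

- *Continuous drive*: $G\in(-1,1)^{L\times P}$ and $\phi_j(g)=e^{i\kappa_jg_{c(j)}}$, with fixed gains $\kappa_j\ne0$ and channels $c(j)$.
- *Binary drive*: $G_t=u_t\in\{\pm1\}$, and the unimodular values $\phi_j(\pm1)$ are free design parameters.

### 2.2 Receivers and the visible space

Let $T(G)$ map $(x_0,s_1,\dots,s_L)$ to $(o_1,\dots,o_L,x_L)$. The input may be any drive-independent state with finite moments. Substituting the input–output relation shows that a normally ordered output moment of order $k$ is a polynomial of degree $k$ in the entries of $T$ and $\bar T$.

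A receiver has *order $d$* if its mean features are such polynomials of degree at most $d$. Mean fields have order 1, as do covariances with an unmodulated reference arm. General covariances have order 2, and $\langle n_in_j\rangle$ has order 4.

The *visible space* $\mathcal V_d$ is the span, over **all** circuits with $B$ modulated modes, of the polynomials of degree at most $d$ in $(T,\bar T)$. It is a space of functions of the window. It contains the constants and is closed under conjugation.

### 2.3 Learning task and risk

Statements about risk use the binary drive and the following conditions.

- (C1) Windows are uniform on $\{\pm1\}^L$, as in the screening example of [1].
- (C2) The target $y(u)$ is real, with mean 0 and variance 1.
- (C3) Features are averages over $S$ independent shots, and $\hat y$ is affine in them.

The risk is $R=\mathbb E(y-\hat y)^2$, and $1-R$ is the captured variance. The products $\chi_A=\prod_{t\in A}u_t$ form an orthonormal basis, and $y_A=\mathbb E[y\chi_A]$. We write $\Pi_d$ for the orthogonal projection onto $\mathcal V_d$.

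## 3 The partition law

### 3.1 Return kernel: what the topology contributes

A *site* is a pair $(t,j)$ of a step and a modulator; we call $j$ its *port*. Let $\Phi$ be the diagonal matrix on sites with entries $\phi_j(G_t)$. A *kernel* is a sequence of $B\times B$ matrices $f_n$, with $f_n=0$ for $n<0$ and $f_0$ strictly triangular in the gate order. Put
$$F_{(t,i),(t',j)}=(f_{t-t'})_{ij},\qquad \mathcal G=(I-\Phi F)^{-1}\Phi=\Phi+\Phi F\Phi+\cdots. \tag{4}$$

**Lemma 1 (Return kernel).** *Every circuit has a kernel and drive-independent matrices $T_0,X,Y$ such that $T=T_0+Y\mathcal GX$. For binary drive there is such a representation with $f_0=0$ and every $\phi_j(u)$ replaced by $u$.*

*Proof.* Expand the time-ordered product, choosing either $I-e_je_j^\dagger$ or $\phi_je_je_j^\dagger$ at each site. Between two successive choices of the second kind, light propagates with all modulators blocked. That amplitude depends only on the two ports and the time difference, and it defines $f$. The propagation before the first such choice gives $X$, and that after the last gives $Y$.

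For binary drive, $M(1)-M(-1)$ telescopes into $B$ terms of rank at most one. Hence $M(u)=M_0+uY_0X_0$, where $Y_0$ has $B$ columns. Expand in the same way, choosing $M_0$ or $uY_0X_0$ at each step. ∎

**Lemma 2 (Realization).** *Let $f_0=0$ and $L\sum_{n=1}^{L-1}\|f_n\|^2\le3/4$. Then some circuit has rail-to-rail transfer matrix $\mathcal G/(2\sqrt L)$.*

*Proof.* Use $B$ rails. Split the vector $v_t$ leaving the modulators into $L$ copies of $v_t/\sqrt L$. Send one copy to the output and the others through delays $1,\dots,L-1$. Feed the modulators from the rail input and the ends of the delay lines through the contraction $[\tfrac12I,\sqrt Lf_1,\dots,\sqrt Lf_{L-1}]$. Then $v=\Phi(s/2+Fv)$. ∎

### 3.2 Dimension: what all topologies read together

Set $p=\lceil d/2\rceil$, $q=\lfloor d/2\rfloor$ and $\gamma_d=\pi\sqrt{2/3}\,(\sqrt p+\sqrt q)$.

**Theorem 3 (Partition law).** *In both drive models, for all $B,d,L\ge1$,*
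$$\dim\mathcal V_d\le(d+1)^2(BL)^{2d}(dL+1)^{2B^2}\,e^{\gamma_dB\sqrt L}. \tag{5}$$
*For fixed $B$ and $d$,*
$$\ln\dim\mathcal V_d=\gamma_dB\sqrt L+O(L^{1/3}\ln L). \tag{6}$$
*Equation (6) also holds for the subspace spanned by the output moments, of order at most $d$, of circuits fed with a single coherent pulse.*

*Proof of (5).* By Lemma 1, $\mathcal V_d$ lies in the span of the products of $p'$ entries of $\mathcal G$ and $q'$ entries of $\bar{\mathcal G}$, with $p'+q'\le d$. There are at most $(d+1)^2(BL)^{2d}$ choices of $p',q'$ and the indices. Fix one.

An entry of $\mathcal G$ is a sum over sequences of distinct sites with nondecreasing times. The product is therefore a polynomial in the entries of the $f_n$ and $\bar f_n$. Its coefficients are functions of the drive that do not depend on the circuit, so it suffices to count its monomials.

Each entry of $f_0$ or $\bar f_0$ has exponent at most $dL$, which accounts for the third factor in (5). Give the entries of $f_n$ weight $n$. The unconjugated variables with $n\ge1$ have total weight at most $N=p'L$, so they form a partition whose parts come in $B^2$ colours. For every $x>0$, the number of these partitions is at most
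$$e^{xN}\prod_{n\ge1}(1-e^{-xn})^{-B^2}=\exp\Big[xN+B^2\sum_{k\ge1}\frac1{k(e^{kx}-1)}\Big]\le\exp\Big[xN+\frac{\pi^2B^2}{6x}\Big].$$
The infimum over $x$ is $\exp(\pi B\sqrt{2N/3})$. The conjugated variables are counted in the same way, and $\sqrt{p'}+\sqrt{q'}\le\sqrt p+\sqrt q$. ∎

The lower bound is proved in Appendix A.1. Its difficulty is that a lag set records neither which of the $d$ paths visited a given time nor which port it used. We encode the ports in short patterns of lags and recover the paths by a rearrangement inequality.

**Corollary 4 (A floor common to all topologies).** *Assume (C1)–(C3), fix $B$ and $d$, and use receivers of order $d$.*

*(a) Every readout has $R\ge1-\|\Pi_dy\|^2$, even if it pools the features of arbitrarily many different circuits.*

*(b) For all but a fraction $\varepsilon$ of the sets $A$, $\|\Pi_d\chi_A\|^2\le\varepsilon^{-1}2^{-L}\dim\mathcal V_d=\varepsilon^{-1}2^{-L+O(\sqrt L)}$.*

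*(c) The least number of fixed real functions $g_i$ whose correlations $\mathbb E[yg_i]$ determine the ridge risk of every circuit is $\exp[\gamma_dB\sqrt L+O(L^{1/3}\ln L)]$.*

*Proof.* (a) We have $\mathbb E[\hat y\mid u]\in\mathcal V_d$. Apply Jensen's inequality.

(b) Apply Markov's inequality to $\sum_A\|\Pi_d\chi_A\|^2=\dim\mathcal V_d$.

(c) The ridge risk depends on $y$ only through $\operatorname{Cov}(z,y)$, and it is below 1 exactly when this vector is nonzero [1, Sec. 3]. A real basis of $\mathcal V_d$ therefore suffices. Conversely, let $\mathcal V'$ be the coherent-pulse subspace of Theorem 3, and suppose there are fewer than $\dim\mathcal V'-1$ functions $g_i$. Some target in $\mathcal V'$ is orthogonal to all of them, and it has $R<1$ for some circuit. For large $L$, another target is orthogonal both to them and to $\mathcal V_d$, and it has $R=1$ for every circuit. The correlations do not distinguish these two targets. ∎

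### 3.3 Invisible tasks at first order

For $t'\le t$, associate with $y$ the polynomial in noncommuting variables
$$P_{t',t}=\sum_{A=\{t'=t_0<\dots<t_k=t\}}y_A\,X_{t_k-t_{k-1}}\cdots X_{t_1-t_0}.$$

**Proposition 5.** *A target is orthogonal to $\mathcal V_1$ if and only if every $P_{t',t}$ vanishes on all complex $B\times B$ matrices. For $L>B(2B+1)$, the least degree in $u$ of such a target is $2B+1$.*

*Proof.* With $\phi_j(u)=u$ and $f_0=0$, the $(t,t')$ block of $\mathbb E[y\mathcal G]$ is $P_{t',t}(f_1,f_2,\dots)$. Lemma 1 gives sufficiency. Lemma 2 gives necessity, since a polynomial that vanishes on an open set vanishes everywhere.

By the Amitsur–Levitzki theorem [14], $B\times B$ matrices satisfy $\sum_\sigma\operatorname{sgn}(\sigma)X_{\sigma(1)}\cdots X_{\sigma(2B)}=0$ and no nonzero identity of lower degree. A word with $k$ letters corresponds to a set of $k+1$ lags. ∎

For example, with one modulator the target $u_1u_4(u_2-u_3)/\sqrt2$ is invisible to first-order receivers for every topology. Its two terms have gaps $(1,2)$ and $(2,1)$.

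## 4 Limits that no topology removes

### 4.1 A prescribed interaction: the compressibility law

Corollary 4(b) does not say which lag sets are hard. Let $A\ne\emptyset$ have indicator word $a_1\cdots a_L$. For $\ell\le L$, cut its first $c\ell$ letters into $c=\lfloor L/\ell\rfloor$ blocks of length $\ell$. Let $H_\ell$ be the entropy, in bits, of the empirical distribution of these blocks.

**Theorem 6 (Compressibility law).** *Assume (C1)–(C3) with $y=\chi_A$.*

*(a) With $D=(2B^2\ell^2+1)^d$,*
$$\|\Pi_d\chi_A\|^2\le(c+1)^{(D+1)2^\ell}\,2^{-c(H_\ell-\log_2D)}.$$

*(b) There is a number $B_0(\ell)$, independent of $L$ and $A$, and a lossless circuit with at most $B_0(\ell)$ modulated modes that achieves*
$$1-R\ge2^{-c(H_\ell+2)-(\ell+2)^2}.$$
*It uses one coherent pulse of mean photon number one and one ideal homodyne shot.*

*(c) Let $a$ be a nonzero infinite binary sequence. For its prefix of length $L$, let $R^*_{B,L}$ be the infimum of the risk over circuits, sources, order-$d$ receivers and readouts. For every $d\ge1$ and $1\le S\le\infty$, with or without pooling,*
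$$\lim_{B\to\infty}\ \limsup_{L\to\infty}\frac{-\log_2(1-R^*_{B,L})}{L}=\rho(a):=\lim_{\ell\to\infty}\limsup_{L\to\infty}\frac{H_\ell}{\ell}. \tag{7}$$
*For each finite $B$, the upper limit on the left is at least $\rho(a)$.*

The number $\rho(a)$ is the finite-state compressibility of Ziv and Lempel [15]. It equals 0 for the Thue–Morse sequence and 1 for every normal sequence. The binary Champernowne sequence is thus an explicit pattern on which every circuit with a fixed number of modulators captures at most $2^{-L+o(L)}$ of the variance.

The circuit in (7) may be redesigned for each $L$, with full knowledge of $a$ and unlimited optical memory. Its exponent is nevertheless that of a finite automaton.

*Proof sketch.* Time invariance makes every block of steps use the same small space of functions. A symmetry argument over rearrangements of the blocks then gives (a). For (b), we build one loop for each phrase of a Tunstall code [16] and join the loops by a Fourier multiport. Details are in Appendix A.2. ∎

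### 4.2 Threshold clicks and arbitrary measurements

Click probabilities have no finite order. However, (5) remains informative up to order $d\asymp L/\ln L$, and this suffices to control the whole output state.

**Theorem 7 (Every receiver).** *Fix $B$, $m$ and $r>0$. There is $\delta>0$ such that, for large $L$, all but a fraction $2^{-L/3}$ of the sets $A$ have the following property. Take any circuit, any zero-mean Gaussian input with covariance spectrum in $[e^{-2r},e^{2r}]$, and any measurement on any $m$ output modes. Under (C1)–(C3), the target $\chi_A$ has*
$$1-R\le S\,e^{-\delta L/\ln L}.$$

Here the vacuum covariance is $I$, so the two-mode squeezed sources of [1] are included. No optical loss is assumed. The proof is in Appendix A.3.

## 5 Discussion and outlook

Loops decide which lag interactions a chip can contain. The number of modulators limits how independently their coefficients can be chosen. At fixed receiver order, nonclassical sources do not change the exponents in (6) and (7), since a laser pulse attains both.

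**Design.** The hypotheses show how to avoid the obstruction. In a loop of delay one, a sign modulator that is switched on only at the times in $A$ produces an amplitude proportional to $\chi_A$. A time-dependent gain can therefore do what no static delay network can. Holding each sample for $k$ time bins under a mask of period $k$ stays within our model, with $B$ replaced by $kB$. Unrestricted nonlinear processing of the measured features lies outside it.

**Scope.** Equations (6) and (7) are asymptotic, and the exponential risk bounds concern interactions among many independent inputs. They do not imply that common forecasting datasets are hard. Our matching constructions use general passive multiports, so a narrower hardware template may read less.

**Open questions.** We have not determined the exponent in (7) for each finite $B$, or the least degree of an invisible target when $d\ge2$. We also do not know whether the logarithm in Theorem 7 can be removed.

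## Appendix A. Proofs

### A.1 Lower bound in Theorem 3

Throughout, $B$ and $d$ are fixed and $L$ is large.

**Reduction to a rank.** Choose drive values $g_\pm$ with $\phi_j(g_+)\ne\phi_j(g_-)$ for every $j$. In the binary model, take $\phi_j(u)=u$. Restrict all functions to the windows $G_t=g_{u_t}$ with $u_1=1$, which cannot increase dimension. On these windows $\Phi=\Phi_0+D_u\beta$. Here $D_u$ multiplies site $(t,j)$ by $u_t$, the diagonal matrices $\Phi_0$ and $\beta$ do not depend on time, and $\beta$ is invertible.

Let $H$ be the block Toeplitz matrix of any small kernel $(h_n)$ with $h_0=0$. Put $F=(\beta+H\Phi_0)^{-1}H$. This is a small kernel of the same kind, so Lemma 2 realizes it. Since $H(I-\Phi_0F)=\beta F$,
$$I-\Phi F=(I-D_uH)(I-\Phi_0F).$$
Call the site $\star=(1,1)$ the *origin*. It follows that
$$K:=(I-D_uH)^{-1}e_\star=\phi_1(g_+)^{-1}(I-\Phi_0F)\,\mathcal Ge_\star .$$
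A coherent pulse injected at $\star$ produces a coherent output with amplitudes proportional to $\mathcal Ge_\star$. Hence, for any sites $\mathbf o=(o_1,\dots,o_d)$, the function
$$Z_{\mathbf o}=K_{o_1}\cdots K_{o_p}\,\bar K_{o_{p+1}}\cdots\bar K_{o_d}$$
is a drive-independent linear combination of output moments of order $d$.

Let $Z_{\mathbf o,A}$ be its coefficient at $\chi_A$, for $A\subseteq\{2,\dots,L\}$. This is a sum over $d$ paths, called *legs*, which run from $\star$ to $o_1,\dots,o_d$ with strictly increasing times. The sets of times they visit after the origin must have symmetric difference $A$. An edge of length $n$ from port $i$ to port $j$ contributes $(h_n)_{ji}$ on the first $p$ legs and $(\bar h_n)_{ji}$ on the other $q$. We call these two groups the first and second *families*. If $q=0$, the second family is omitted below.

A polynomial in $(h,\bar h)$ that vanishes on an open set is zero, so we may treat $h$ and $\bar h$ as independent variables. For fixed $\mathbf o$, equality of row and column rank shows that the functions $Z_{\mathbf o}$, as $h$ varies, span a space of the same dimension as the polynomials $Z_{\mathbf o,A}$, as $A$ varies. The coherent-pulse subspace $\mathcal V'$ therefore satisfies
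$$\dim\mathcal V'\ge(BL)^{-d}\dim\operatorname{span}\{Z_{\mathbf o,A}\}_{\mathbf o,A}. \tag{8}$$
All coefficients of these polynomials are nonnegative, so no terms cancel. Setting variables to zero can only reduce their span.

**Stations.** Put $\mu=4B^2+1$, and call an edge *long* if its length exceeds $\mu$. A *type* consists of a family, an entry port and an exit port. Number the types by $n=1,\dots,2B^2$. We keep the following variables and set the others to zero.

- At length $n\le2B^2$, the single variable of the family of type $n$ that leads from its entry port to its exit port.
- At lengths $2B^2<n\le\mu$, the port-preserving variables of both families.
- All long variables.

A *station* of type $n$ at position $t$ is the set of times $\{t,t+n,t+\mu\}$. A *layout* consists of first-family stations at positions $t_1<\dots<t_{k+p}$ and second-family stations at positions $t'_1<\dots<t'_{k'+q}$. All positions must lie in $[\mu+2,L-\mu]$, and any two must differ by more than $2\mu$.

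Given a layout, let $A$ be the union of its stations. Let $\mathbf o$ list the final times and exit ports of the last $p$ stations of the first family and the last $q$ of the second.

Order monomials first by degree, then by the number of long edges, then by the sum of the squared lengths of the long edges. Break remaining ties in any fixed way.

*Claim. In the least monomial of $Z_{\mathbf o,A}$, the long edges of the first family join the origin to stations $1,\dots,p$, and join station $i$ to station $i+p$ for $i\le k$. They use the stations' entry and exit ports. The same holds for the second family with $q$ in place of $p$.*

Every contributing tuple of legs has at least $|A|$ edges. Equality holds exactly when each time in $A$ is visited once and no other time after the origin is visited.

Consider such a tuple. Edges from the origin and edges between different stations are long. A station contains at most two edges, and it contains two only if one leg runs through all three of its times. In that case the first edge has length $n$, which forces the family and ports of type $n$. The second edge has length $\mu-n>2B^2$ and preserves the port.

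The tuple described in the claim has $|A|$ edges, with two in every station. Any tuple giving the least monomial must therefore have both properties. Its long edges in the first family match the departure times
$$\underbrace{1,\dots,1}_{p},\ t_1+\mu,\ \dots,\ t_k+\mu$$
bijectively to the arrival times $t_1,\dots,t_{k+p}$. If departures $x<x'$ are matched to arrivals $z>z'$, exchanging the arrivals lowers the sum of squared lengths by $2(x'-x)(z-z')>0$. The order-preserving matching is thus the unique minimizer, up to permuting the copies of the origin. This is the matching in the claim. The same argument applies to the second family, which proves the claim.

**Turning partitions into layouts.** Put $\Delta=\lceil L^{1/3}\rceil$. Consider partitions whose parts are coloured by ordered pairs of ports. Call one *admissible* for the first family if its parts lie in $[d\Delta,L^{2/3}]$ and sum to at most $N_p=\lfloor p(L-CL^{2/3})\rfloor$, where $C$ is a large constant.

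Sort its parts as $g_1\le\dots\le g_k$, and note that $k\le L^{2/3}$. Define
$$t_i=i\Delta\quad(i\le p),\qquad t_{i+p}=t_i+\mu+g_i\quad(i\le k).$$
The colour of $g_i$ prescribes the exit port of station $i$ and the entry port of station $i+p$. Set all remaining ports to 1.

We have $t_{p+1}-t_p\ge\Delta$ because $g_1\ge p\Delta$. Moreover,
$$t_{i+p+1}-t_{i+p}=(t_{i+1}-t_i)+(g_{i+1}-g_i).$$
By induction, consecutive positions differ by at least $\Delta$. The last $p$ positions sum to $\sum_{i\le p}t_i+k\mu+\sum_ig_i$, and they differ from one another by $O(L^{2/3})$. Hence $t_{k+p}\le L-CL^{2/3}+O(L^{2/3})$, with an implied constant independent of $C$.

Place the second family in the same way, from a partition admissible with $q$ in place of $p$. It remains to separate the two families. Cut the second into consecutive groups of at most $\lfloor\Delta/(5\mu)\rfloor$ stations, using $O(L^{1/3})$ groups. Taking the groups in order, shift the current group and all later ones by some $\sigma\in\{0,\dots,\Delta-1\}$.

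First-family positions are at least $\Delta$ apart. A given station therefore comes within $2\mu$ of one of them for at most $4\mu+1$ values of $\sigma$. Fewer than $\Delta$ values are excluded for the whole group, so a valid shift exists. The total shift is $O(L^{2/3})$, and we obtain a layout if $C$ is large enough.

Each shift changes at most $q$ long edges. By the claim, the long part of the least monomial differs from the monomial given by the two partitions by $O(L^{1/3})$ insertions and deletions of variables. There are at most $2B^2L$ variables. So at most $e^{O(L^{1/3}\ln L)}$ pairs of admissible partitions give the same least monomial.

**Counting.** The number of partitions of $n$ is $\exp[\pi\sqrt{2n/3}+O(\ln n)]$ [13]. Choosing a partition of $\lfloor N_p/B^2\rfloor$ for each of the $B^2$ colours gives
$$\exp\big[\pi B\sqrt{2pL/3}-O(L^{1/6})\big]$$
coloured partitions. Deleting the parts outside $[d\Delta,L^{2/3}]$ makes each of them admissible. The deleted parts are described by at most $B^2d\Delta$ multiplicities and at most $dL^{1/3}$ large parts. Deletion is therefore at most $e^{O(L^{1/3}\ln L)}$-to-one.

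The same count applies to the second family. We obtain at least $\exp[\gamma_dB\sqrt L-O(L^{1/3}\ln L)]$ distinct least monomials. Polynomials with distinct least monomials are linearly independent. Together with (8), (5) and $\mathcal V'\subseteq\mathcal V_d$, this proves Theorem 3. ∎

### A.2 The compressibility law

**Part (a).** Fix a circuit and apply Lemma 1 to a block of $\ell$ steps. The entries of the block's transfer matrix lie in the span of 1 and $(B\ell)^2$ functions of its $\ell$ input bits. By time invariance, these functions are the same for every block. Let $\mathcal F$ consist of the polynomials of degree at most $d$ in them and their conjugates. Then $\dim\mathcal F\le D$.

The full transfer matrix is a product with one factor per block, each extended by the identity on the other rail modes. Every order-$d$ feature therefore lies in $\mathcal F^{\otimes c}\otimes\mathcal U$, where $\mathcal U$ contains all functions of the last $L-c\ell$ bits. Let $\mathcal W$ be the sum of the spaces $\mathcal F^{\otimes c}$ over all subspaces $\mathcal F\subseteq\mathbb C^{2^\ell}$ of dimension at most $D$. Then $\mathcal V_d\subseteq\mathcal W\otimes\mathcal U$.

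The space $\mathcal W$ is spanned by the values of the $D^c$ polynomial maps
$$(v_1,\dots,v_D)\mapsto v_{i_1}\otimes\dots\otimes v_{i_c}.$$
Each has degree $c$ in $D2^\ell$ variables, so $\dim\mathcal W\le D^c(c+1)^{D2^\ell}$.

Permuting the blocks preserves $\mathcal W$. The characters obtained by rearranging the $c$ blocks of $a$ thus have projections onto $\mathcal W$ of equal norm. These characters are orthonormal, so their squared projections sum to at most $\dim\mathcal W$. Their number is a multinomial coefficient, which is at least $(c+1)^{-2^\ell}2^{cH_\ell}$ [17, Thm. 11.1.3]. Dividing proves (a).

**Part (b): the code.** Let $\nu$ be the average of the empirical block distribution and the uniform distribution, so that $2^{-\ell-1}\le\nu\le3/4$. Extend $\nu$ multiplicatively to strings of blocks, and put $\vartheta=2^{-(\ell+1)^2}$.

A *phrase* is a string of blocks with $\nu\le\vartheta$ whose proper prefixes all have $\nu>\vartheta$. The phrases form a prefix-free set, and their lengths are bounded in terms of $\ell$. Each has $\nu>2^{-\ell-1}\vartheta$, and their $\nu$-values sum to at most 1. Their number $N$ therefore satisfies
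$$\log_2(N+1)\le(\ell+1)(\ell+2).$$

Parse $a_1\cdots a_L$ greedily into $k$ phrases followed by a nonempty suffix $v$. If no suffix remains, use the last phrase as $v$. The length of $v$ is bounded in terms of $\ell$. The first $c$ blocks have $-\log_2\nu\le c(H_\ell+1)$, so $k(\ell+1)^2\le c(H_\ell+1)$. Since $H_\ell\le\ell$,
$$k\log_2(N+1)\le c(H_\ell+1)\frac{\ell+2}{\ell+1}\le c(H_\ell+2). \tag{9}$$

**Part (b): the circuit.** Start each step with an $(N+1)$-port Fourier coupler. For each phrase $w$, of $|w|$ bits, connect one output port back to an input port through a loop of delay $|w|$. Put a modulator $\phi(u)=u$ on the $i$th bin of this loop whenever $w_i=1$. Light entering the loop at step $t$ returns at step $t+|w|$, multiplied by $\prod_iu_{t+i-1}^{w_i}$.

The remaining input port is the input rail. The remaining output port leads to the output rail through a line modulated in the same way according to $v$. Light entering this line at step $t$ exits at step $t+|v|-1$. The total number of modulators is bounded in terms of $\ell$.

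Let $\tau(u)$ be the amplitude from the input at step 1 to the output at step $L$. It is a sum over strings of phrases of total length $L-|v|$. Since the phrases are prefix-free, distinct strings give distinct characters. The path for $a$ crosses the coupler $k+1$ times, so
$$|\mathbb E[\chi_A\tau]|^2=(N+1)^{-(k+1)}.$$

Inject a coherent pulse of amplitude 1, and measure the output quadrature aligned with the phase of $\mathbb E[\chi_A\tau]$. The outcome has covariance $2|\mathbb E[\chi_A\tau]|$ with $\chi_A$. Its conditional mean has modulus at most 2 and its conditional variance is 1, so its total variance is at most 5. Least squares gives $1-R\ge\frac45(N+1)^{-(k+1)}$, and (9) yields (b).

**Part (c).** Let $E_B$ be the upper limit on the left of (7), and let $\rho_\ell=\limsup_LH_\ell/\ell$. Since $(\log_2D)/\ell\to0$ as $\ell\to\infty$, part (a) and Corollary 4(a) give $E_B\ge\limsup_\ell\rho_\ell$ for every $B$.

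Modulators may be left idle, so $E_B$ is nonincreasing in $B$. Part (b) gives $E_B\le\rho_\ell+2/\ell$ for $B\ge B_0(\ell)$. Therefore
$$\limsup_\ell\rho_\ell\le\lim_BE_B\le\liminf_\ell\rho_\ell.$$
Both limits in (7) exist and are equal. ∎

### A.3 Arbitrary measurements

Put $k=\lfloor L/(20\ln L)\rfloor$. By (5), $\ln\dim\mathcal V_{2k}\le L/5+o(L)$, so $\dim\mathcal V_{2k}\le2^{L/3}$ for large $L$. By Markov's inequality, all but a fraction $2^{-L/3}$ of the sets $A$ satisfy
$$\|\Pi_{2k}\chi_A\|\le2^{-L/6}. \tag{10}$$
Fix such a set. Let $\varrho_u$ be the state of the $m$ measured modes, and put $\Xi=\mathbb E[\chi_A\varrho_u]$. Constants $C$ below depend only on $m$ and $r$.

**Hilbert–Schmidt norm.** Let $\mathsf T$ be the real form of the measured rows of $T$. The output covariance is
$$V=\mathsf TV_{\rm in}\mathsf T^\top+I-\mathsf T\mathsf T^\top.$$
It has degree at most 2 in $(T,\bar T)$. Since $\mathsf T$ is a contraction, its spectrum lies in $[e^{-2r},e^{2r}]$.

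For $\xi\in\mathbb R^{2m}$, put $\omega=\frac12\cosh(2r)|\xi|^2$, $x=\omega-\frac12\xi^\top V\xi$ and $\theta=\sqrt{\tanh2r}<1$. Then $|x|\le\theta^2\omega$, and the characteristic function of $\varrho_u$ is $e^{-\omega}e^x$.

The truncation $e^{-\omega}\sum_{j\le k}x^j/j!$ belongs to $\mathcal V_{2k}$ and has modulus at most $e^{-(1-\theta)\omega}$. The remainder has modulus at most $\theta^ke^{-(1-\theta)\omega}$. By (10), the characteristic function of $\Xi$ is bounded by $(2^{-L/6}+\theta^k)e^{-(1-\theta)\omega}$. The Plancherel identity for the Weyl transform now gives
$$\|\Xi\|_2\le C(2^{-L/6}+\theta^k).$$

**Trace norm.** Let $Q$ project onto the states with fewer than $n$ photons in every mode, so that $Q$ has rank $n^m$. Mean photon numbers are bounded in terms of $r$, and hence $\operatorname{tr}[(I-Q)\varrho_u]\le C/n$. By the Cauchy–Schwarz inequality,
$$\|\Xi\|_1\le\|Q\Xi\|_1+\mathbb E\|(I-Q)\varrho_u\|_1\le n^{m/2}\|\Xi\|_2+\sqrt{C/n}.$$
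If $\Xi\ne0$, choose $n=\lceil\|\Xi\|_2^{-2/(m+1)}\rceil$. This gives
$$\|\Xi\|_1\le C\|\Xi\|_2^{1/(m+1)}\le e^{-\delta L/\ln L}$$
for some $\delta>0$ and all large $L$.

**Risk.** Let $P_u$ be the outcome law of the measurement, and let $P=\mathbb EP_u$. The signed measure $\mathbb E[\chi_AP_u]$ has a density $w$ with respect to $P$. It satisfies $|w|\le1$ and $\int|w|\,dP\le\|\Xi\|_1$.

By (C3), $\hat y$ is the average over $S$ shots of one function $\psi$ of the outcome. We may assume that $\psi$ is square integrable, since otherwise the risk is infinite. The law of total variance gives $\operatorname{Var}\hat y\ge\operatorname{Var}_P(\psi)/S$. Also, since $\int w\,dP=0$,
$$\operatorname{Cov}(\chi_A,\hat y)^2\le\operatorname{Var}_P(\psi)\int w^2\,dP\le\operatorname{Var}_P(\psi)\,\|\Xi\|_1.$$
A constant prediction has $R\ge1$. For any other prediction,
$$1-R\le\frac{\operatorname{Cov}(\chi_A,\hat y)^2}{\operatorname{Var}\hat y}\le S\|\Xi\|_1,$$
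which proves Theorem 7. ∎
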